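\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The dual approach to non-negative super-resolution: a short proof of primal stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-negative point sources blurred by a Gaussian of width $\sigma$ can be located as the maximisers of a dual certificate. Chr\'etien, Thompson and Toader used a quantitative implicit function theorem to bound how far these maximisers move when the dual variable is perturbed. We obtain the bound, on the same ball of perturbations, from one inequality: the sum of two first-order optimality conditions. Our constant is smaller than the one their argument yields for every $\sigma$, and smaller than the one they print for $\sigma\geq1$. The printed constant lacks a factor $1/\sigma$, and we show that it fails for every $\sigma<1$. We also give a short proof of their bound on the weights.
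\end{abstract}

\section{Problem setup}

Non-negative super-resolution is the task of reconstructing a measure
\begin{equation*}
  x=\sum_{k=1}^K a_k\delta_{t_k},\qquad a_k>0,\quad t_k\in I=[0,1],
\end{equation*}
from blurred samples. With the kernel $\phi(t)=e^{-t^2/\sigma^2}$ and sampling points $s_1,\ldots,s_M$, the data are
\begin{equation*}
  y_j=\sum_{k=1}^K a_k\phi(t_k-s_j),\qquad j=1,\ldots,M.
\end{equation*}
The convex approach, developed in \cite{cfg} for complex weights and in \cite{srr} for positive ones, looks for the measure of least mass that fits the data. Writing
\begin{equation*}
  q_\lambda(s)=\sum_{j=1}^M\lambda_j\phi(s-s_j),
\end{equation*}
the dual program in the non-negative case is
\begin{equation}
  \max_{\lambda\in\mathbb{R}^M}\ \mathbf{y}^T\lambda
  \quad\text{subject to}\quad q_\lambda\leq1\ \text{on } I.
  \label{eq:dual}
\end{equation}
A solution $\lambda^*$ gives a dual certificate $q=q_{\lambda^*}$ if
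\begin{equation}
  q(t_k)=1\ \text{for all } k,\qquad q(s)<1\ \text{for all other } s.
  \label{eq:cert}
\end{equation}
The sources are then read off as the maximisers of $q$. An algorithm only returns some $\lambda$ near $\lambda^*$, so one needs to know how far the maximisers of $q_\lambda$ are from the sources.

Chr\'etien, Thompson and Toader give an explicit answer in \cite[Theorem 1]{ctt}. The statement and the method are the same in the extended version \cite[Theorem 2]{ctt2}. They construct the perturbed maximiser by a quantitative implicit function theorem, find the two radii it requires in two lemmas, and then estimate the derivative of the implicit function.

The closest direct argument we know is that of Flinth, de Gournay and Weiss \cite[Proposition 3.7]{fgw}. They assume that the certificate is uniformly concave near the sources and uniformly below $1$ elsewhere, and they compare the values, gradients and Hessians of $q_\lambda$ and $q$. The local part of their argument can be adapted to the present setting once the concavity constants are computed and their thresholds are checked against the radius in \cite{ctt}.

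Our proof of the bound is shorter than either route. It uses the curvature of $q$ at a single point and only the first derivative of $q_\lambda-q$, and the inequality that bounds the error also shows that the perturbed maximiser exists. Concavity is needed only for a supplementary uniqueness statement. The tools are classical. Adding two optimality conditions is the usual stability argument for variational inequalities \cite{ks}, and weighing the curvature of the unperturbed objective against the slope of the perturbation is the idea of \cite[Proposition 4.32]{bs}. We take the radius $r$ below, and the termwise bounds on the Gaussian, from \cite{ctt}, but we use none of its results.

\section{Error bounds for a perturbed $\lambda$}

Fix a source location $t^*$ with $q''(t^*)<0$. This covers the setting of \cite{ctt}: there $q'(t^*)=0$, so $q''(t^*)\leq0$, and no perturbation is allowed if $q''(t^*)=0$. Put
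\begin{gather*}
  \kappa=|q''(t^*)|,\qquad R=\frac{\|\lambda^*\|_2}{\sigma},\qquad
  L=\frac{\sqrt{2M}}{\sigma\sqrt e},\\
  c=\max_{u\in\mathbb{R}}\big|(12u-8u^3)e^{-u^2}\big|\approx3.9036,\\
  r=\frac{\sigma^2\kappa}{2\sqrt M(2+cR)},\qquad
  J=I\cap[t^*-r,t^*+r].
\end{gather*}
Local maximisers are taken relative to $I$.\footnote{If $t^*$ is a local maximiser of $q$ on $\mathbb{R}$, Theorem \ref{thm:t} and its proof also hold word for word with $\mathbb{R}$ as the domain and $J=[t^*-r,t^*+r]$.}

\begin{theorem}
\textbf{(Stability of the locations)}
Let $\lambda^*$ solve \eqref{eq:dual}, let $q$ satisfy \eqref{eq:cert}, and let $t^*$ be as above. Let $\lambda$ lie in the ball
\begin{equation}
  \|\lambda-\lambda^*\|_2\leq
  \frac{\kappa^2\sigma^3\sqrt e}{4\sqrt2\,(2+cR)M}
  =\frac{\kappa r}{2L}.
  \label{eq:ball}
\end{equation}

(i) The function $q_\lambda$ has a local maximiser in $J$, and any such maximiser $t$ satisfies
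\begin{equation}
  |t-t^*|\leq C\|\lambda-\lambda^*\|_2,\qquad
  C=\frac{8+4cR}{8+3cR}\cdot\frac L\kappa.
  \label{eq:main}
\end{equation}
A local maximiser that starts at $t^*$ and moves continuously as $\lambda$ moves in the ball stays in $J$, and so obeys \eqref{eq:main}.

(ii) The local maximiser in $J$ is unique and is a continuous function of $\lambda$.
\label{thm:t}
\end{theorem}

Part (i) is the assertion of \cite[Theorem 1]{ctt}, on exactly the same ball, with $C$ in place of the constant printed there. In our notation that constant is
\begin{equation}
  C_{t^*}=\frac1{4+cR}+\sigma\cdot\frac{8+4cR}{8+2cR}\cdot\frac L\kappa.
  \label{eq:printed}
\end{equation}
For $\sigma\geq1$ we have $C<C_{t^*}$, so the printed theorem follows.

However, \eqref{eq:printed} is not what the proof in \cite{ctt} produces. Substituting the estimates of that proof into its inequality (17) gives
\begin{equation}
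  \frac2{4+cR}+\frac{8+4cR}{8+2cR}\cdot\frac L\kappa,
  \label{eq:corrected}
\end{equation}
with no factor $\sigma$. For every $\sigma$, our $C$ is smaller than the second term of \eqref{eq:corrected} alone. The next result shows that the correction cannot be avoided.

\begin{proposition}
\textbf{(Sharpness of the constant)}
For every $\sigma\in(0,1)$ there is an instance with one source and samples in $I$ in which $|t-t^*|>C_{t^*}\|\lambda-\lambda^*\|_2$ for some $\lambda$ arbitrarily close to $\lambda^*$. Moreover, Theorem \ref{thm:t} becomes false if $C$ is multiplied by any fixed number less than $1$.
\label{prop:sharp}
\end{proposition}

We turn to the weights. Let $\mathbf{t}^*$ and $\mathbf{a}^*$ be the vectors of true locations and weights, and let $\tilde{\mathbf{t}}\in I^K$ be estimated locations. Define $M\times K$ matrices by
\begin{equation*}
  \Phi_{jk}=\phi(t_k-s_j),\qquad \tilde\Phi_{jk}=\phi(\tilde t_k-s_j).
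\end{equation*}
As in \cite{ctt}, $\Phi$ has full column rank, and the estimate $\tilde{\mathbf{a}}$ minimises $\|\tilde\Phi\mathbf{a}-\mathbf{y}\|_2$.

\begin{theorem}
\textbf{(Stability of the weights)}
Suppose that the samples lie in $I$, or that $\sigma\leq\sqrt{2e}$. If
\begin{equation}
  \|\tilde{\mathbf{t}}-\mathbf{t}^*\|_2\leq
  \frac{\sigma^2\sigma_{\min}(\Phi)}{4\sqrt M},
  \label{eq:tcond}
\end{equation}
then
\begin{equation}
  \|\tilde{\mathbf{a}}-\mathbf{a}^*\|_2\leq
  \frac{4\sqrt M\,\|\mathbf{a}^*\|_2}{\sigma^2\sigma_{\min}(\Phi)}
  \|\tilde{\mathbf{t}}-\mathbf{t}^*\|_2.
  \label{eq:weights}
\end{equation}
\label{thm:a}
\end{theorem}

The hypothesis of \cite[Theorem 2]{ctt} implies \eqref{eq:tcond}, because $\sqrt{1+u^2}-1\leq u$ for $u\geq0$. Its conclusion is \eqref{eq:weights} with an extra factor $e^{4/\sigma^2}$ and a quadratic remainder.\footnote{A restriction on the samples or on $\sigma$ is implicit in \cite{ctt}. For $K=M=1$, $a_1=1$ and $t_1-s_1=\sigma$, the estimated weight changes at rate $2/\sigma$. At $\sigma=10$ this exceeds the coefficient $4e^{1+4/\sigma^2}/\sigma^2$ stated there.}

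\section{Proofs}

The first three derivatives of $e^{-u^2}$ are $e^{-u^2}$ times $-2u$, $4u^2-2$ and $12u-8u^3$. Their largest absolute values are $\sqrt{2/e}$, $2$ and $c$. By the Cauchy--Schwarz inequality, for every $v\in\mathbb{R}^M$ we have on all of $\mathbb{R}$
\begin{equation}
\begin{gathered}
  |q_v'|\leq L\|v\|_2,\qquad
  |q_v''|\leq\frac{2\sqrt M}{\sigma^2}\|v\|_2,\\
  |q'''|\leq H:=\frac{cR\sqrt M}{\sigma^2}.
\end{gathered}
\label{eq:cs}
\end{equation}
We write $\varepsilon=\|\lambda-\lambda^*\|_2$ throughout.

\subsection{Proof of Theorem \ref{thm:t}}

\emph{Part (i).} Let $t$ be any local maximiser of the restriction of $q_\lambda$ to $J$. There is one, since $J$ is compact. Put $h=t-t^*$. A small step from $t^*$ towards $t$ cannot increase $q$, and a small step from $t$ towards $t^*$ cannot increase $q_\lambda$. Hence $hq'(t^*)\leq0\leq hq_\lambda'(t)$, and so
\begin{align}
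  0&\leq h\big[q_\lambda'(t)-q'(t)\big]+h\big[q'(t)-q'(t^*)\big]\nonumber\\
   &\leq L\varepsilon|h|-\kappa h^2+\tfrac12H|h|^3.
  \label{eq:key}
\end{align}
Here the first bracket is bounded by \eqref{eq:cs} with $v=\lambda-\lambda^*$, and the second by Taylor's formula for $q'$ at $t^*$. Since $|h|\leq r$ and $Hr=\kappa cR/(2+cR)$, it follows that
\begin{equation*}
  L\varepsilon\geq\big(\kappa-\tfrac12Hr\big)|h|
  =\frac{8+3cR}{8+4cR}\,\kappa|h|,
\end{equation*}
which is \eqref{eq:main}.

By \eqref{eq:ball}, this gives $|h|\leq\frac43\cdot\frac r2<r$. Thus $J$ is a neighbourhood of $t$ in $I$, and $t$ is a local maximiser on $I$. It also shows that no local maximiser is ever at distance exactly $r$ from $t^*$, so a continuous branch starting at $t^*$ cannot leave $J$.

\emph{Part (ii).} From \eqref{eq:cs} with $v=\lambda^*$ we get $\kappa\leq2\sqrt MR/\sigma$. Together with \eqref{eq:cs} and \eqref{eq:ball}, this gives
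\begin{equation*}
  |q_\lambda''-q''|\leq\frac{\kappa^2\sigma\sqrt e}{2\sqrt{2M}(2+cR)}
  \leq\frac{R\sqrt{e/2}}{2+cR}\,\kappa<\frac\kappa2.
\end{equation*}
On $J$ we also have $q''\leq-\kappa+Hr<-\kappa/2$. So $q_\lambda$ is strictly concave on $J$ and has only one local maximiser there, its maximiser over $J$. If $\lambda^{(n)}\to\lambda$ in the ball, every limit point of the corresponding maximisers maximises $q_\lambda$ over $J$. Continuity follows from uniqueness and compactness. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $x=\delta_{t^*}$ with $t^*=1/4$. Place $n$ samples at $t^*$ and $m$ samples at $t^*+\sigma/\sqrt2\in I$, so that $M=n+m$. Let $\lambda_j^*$ be $1/n$ on the first group and $0$ on the second. Then $q(s)=\phi(s-t^*)$ satisfies \eqref{eq:cert}. The vector $\lambda^*$ solves \eqref{eq:dual}, since $\mathbf{y}^T\lambda=q_\lambda(t^*)\leq1=\mathbf{y}^T\lambda^*$ for every feasible $\lambda$. In this instance
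\begin{equation*}
  \kappa=\frac2{\sigma^2},\qquad R=\frac1{\sigma\sqrt n},\qquad
  \frac L\kappa=\sigma\sqrt{\frac M{2e}}.
\end{equation*}

Form $\lambda$ by adding $\varepsilon/\sqrt m$ to each entry of the second group. By Theorem \ref{thm:t}, the local maximiser of $q_\lambda$ nearest to $t^*$ is $t^*+h$ with $h=O(\varepsilon)$. For small $\varepsilon$ it is interior to $I$, so
\begin{align*}
  0&=\phi'(h)+\varepsilon\sqrt m\,\phi'(h-\sigma/\sqrt2)\\
   &=-\kappa h+\varepsilon L\sqrt{m/M}+O(\varepsilon^2).
\end{align*}
Therefore, as $\varepsilon\to0$,
\begin{equation*}
  \frac{|h|}{\varepsilon}\to S:=\sqrt{\frac mM}\cdot\frac L\kappa.
\end{equation*}
Now take $m=n^2$ and let $n\to\infty$. Then $m/M\to1$, $R\to0$ and $L/\kappa\to\infty$. By \eqref{eq:printed} and \eqref{eq:main},
\begin{equation*}
  C_{t^*}/S\to\sigma<1,\qquad C/S\to1.
\end{equation*}
Both claims follow by fixing a large $n$. \hfill$\blacksquare$

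The failure does not rely on repeated samples or on large $M$. For $n=m=1$ and $\sigma=0.1$ we already have $S>0.042$ and $C_{t^*}<0.035$.

\subsection{Proof of Theorem \ref{thm:a}}

This is the standard perturbation argument for a least squares problem with zero residual; a related estimate is \cite[Proposition 4.3]{fgw}. Under either hypothesis, $|\phi'(t-s_j)|\leq2/\sigma^2$ for $t\in I$. In the first case this follows from $|t-s_j|\leq1$, and in the second from $|\phi'|\leq\sqrt{2/e}/\sigma$. By the mean value theorem and \eqref{eq:tcond}, the matrix $E=\tilde\Phi-\Phi$ satisfies
\begin{equation}
  \|E\|_2\leq\|E\|_F\leq\frac{2\sqrt M}{\sigma^2}
  \|\tilde{\mathbf{t}}-\mathbf{t}^*\|_2\leq\frac{\sigma_{\min}(\Phi)}2.
  \label{eq:E}
\end{equation}
Let $P$ be the orthogonal projection onto the range of $\tilde\Phi$. From $\tilde\Phi\tilde{\mathbf{a}}=P\mathbf{y}$ and $\mathbf{y}=\tilde\Phi\mathbf{a}^*-E\mathbf{a}^*$ we get $\tilde\Phi(\tilde{\mathbf{a}}-\mathbf{a}^*)=-PE\mathbf{a}^*$. Hence
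\begin{align*}
  \tfrac12\sigma_{\min}(\Phi)\|\tilde{\mathbf{a}}-\mathbf{a}^*\|_2
  &\leq\|(\Phi+E)(\tilde{\mathbf{a}}-\mathbf{a}^*)\|_2\\
  &\leq\|E\|_2\|\mathbf{a}^*\|_2,
\end{align*}
and \eqref{eq:E} gives \eqref{eq:weights}. \hfill$\blacksquare$

\section{Conclusion}

The stability of the source locations under errors in the dual variable follows from the single inequality \eqref{eq:key}, with no implicit function theorem. The argument covers the whole ball of perturbations allowed in \cite{ctt}. It corrects the dependence of the constant on $\sigma$, and the resulting constant cannot be improved by any fixed factor. The stability of the weights follows from one orthogonal projection, with no series expansion of the pseudoinverse.

\end{document}
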